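\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Effective Capacity of Markov-Modulated Energy Harvesting Links: A Proof by Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ak{\i}n and Gursoy expressed the effective capacity of an energy harvesting transmitter through the positive root of a limit of polynomials. Their derivation treats the service as Markov-modulated and applies spectral theory to an infinite matrix. For the same Markov-modulated model, started from an empty battery, we prove the formula and the convergence of its upper bounds with one renewal equation, two inductions and a telescoping sum. The proof uses no matrices, transforms or large deviation theorems. The printed limit of polynomials vanishes on all of $(0,1)$, so its root is read as the limit of their positive roots. The formula also holds in the steady state if the demand is constant or, more generally, if larger demands do not give worse service. An example shows that the formula can fail when the service is generated by the battery recursion itself instead of the Markov-modulated model. For that service, with independent and identically distributed inputs and an initially empty battery, our argument gives a corrected formula.
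\end{abstract}

\begin{IEEEkeywords}
Energy harvesting, energy outage, effective capacity, Markov-modulated process, renewal equation.
\end{IEEEkeywords}

\section{Introduction}
A transmitter that lives on harvested energy runs short from time to time, and its data rate then drops. The effective capacity \cite{wu} measures how much constant-rate traffic such a link can carry under a constraint on the tail of its data queue. The main theorem of Ak{\i}n and Gursoy \cite[Theorem 1]{ag} gives this quantity as $-\frac{1}{N\theta}\ln\chi^\star$. Here $N$ is the frame length, $\theta$ is the quality-of-service (QoS) exponent, and $\chi^\star$ is the root of a characteristic function built from the energy outage statistics. The theorem adds that truncating this function gives convergent upper bounds. The purpose of this paper is to give an elementary proof.

\subsection{Related Work}
The authors of \cite{ag} regard the service as modulated by a Markov chain that counts the frames since the last outage. They then combine four results: the spectral radius formula for Markov-modulated processes \cite[Example 7.2.7]{chang}, the characteristic polynomial of a Leslie matrix, Cauchy's theorem on its roots, and the monotonicity of the spectral radius over principal submatrices. These results concern finite matrices, whereas the chain is infinite. Moreover, monotonicity shows that the truncated roots converge, but not that their limit gives the effective capacity. Truncations of infinite nonnegative matrices have a theory of their own; see \cite{seneta} and, for Leslie matrices, \cite{sections}.

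Similar formulas are known for retransmission protocols. Ak{\i}n and Fidler \cite{af} used a finite state model. Larsson \emph{et al.} \cite{larsson} derived a recurrence for the moment generating function and solved it through a companion matrix or a characteristic equation. Shi \emph{et al.} \cite{shi} solved such a recurrence by inverting a $Z$-transform, in a derivation that starts from bounded cycle lengths and distinct roots.

For unbounded cycles, the closest work is that of Zamparo. He defines the growth rate by an inequality instead of an equation \cite{zam19}, and bounds solutions of renewal equations by induction \cite{zam18}. For processes under independent resetting, he identifies the growth rate as part of a large deviation theorem, provided that the last, unfinished cycle does not dominate \cite[Theorem 3.3]{zam22}. We take the first two ideas from this work. Conditioning on the first renewal is classical \cite[Ch.~XIII]{feller}, and so is comparing a nonnegative recurrence with a geometric sequence.

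\subsection{Contributions}
Our contributions are the following.
\begin{enumerate}
\item We prove the formula and the convergent upper bounds for the Markov-modulated model of \cite{ag}, started from an empty battery (Theorem~\ref{th:main}). The energy, demand and fading distributions and the rate function are arbitrary. We never solve the recurrence, and none of the four results listed above is needed. The step that we have not seen elsewhere is a short telescoping estimate, which shows that the unfinished cycle cannot dominate in this model.
\item We carry the formula over to a steady-state start under a monotonicity condition that holds for every constant demand (Proposition~\ref{pr:steady}). Without this condition we do not claim the steady-state formula, and in the generality of our model it is false.
\item We show that the theorem cannot be taken word for word as printed. Its characteristic function has to be normalized, and may then have no root (Remark~\ref{rem:root}). Also, Markov modulation is an assumption and not a consequence of the battery recursion, for which the formula can fail. We give the exact formula for that recursion when the inputs are independent and identically distributed (i.i.d.) and the battery starts empty (Proposition~\ref{pr:exact}).
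\end{enumerate}

Sections~\ref{sec:model} and~\ref{sec:storage} set up the model. Section~\ref{sec:throughput} states the results, Section~\ref{sec:examples} gives two counterexamples, and Section~\ref{sec:conclusion} concludes. The whole proof of Theorem~\ref{th:main} is in Appendix~\ref{app:main}; the other two appendices concern only the propositions.

\section{System Model}\label{sec:model}
We follow the notation of \cite{ag} and write $\E[X;B]$ for the expectation of $X$ times the indicator of the event $B$.

\subsection{Energy Harvesting and Storage}
In frame $i$, the transmitter harvests energy $u(i)\ge0$ and demands energy $p(i)\ge0$, where $\E[u(i)]<\E[p(i)]$. The battery is unbounded. The available energy, the consumed energy and the battery level are
\begin{equation}\label{eq:battery}
\xi(i)=e(i-1)+u(i),\qquad p_c(i)=\min\{\xi(i),p(i)\},\qquad e(i)=\xi(i)-p_c(i).
\end{equation}
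Frame $i$ is an \emph{energy outage} if $\xi(i)<p(i)$, and in that case $e(i)=0$. The energy decay rate $\mu$ of \cite{ag} serves only to select the distribution of the demand, so we omit it from the notation.

\subsection{Data Buffer}
The transmitter sends $g(p_c(i))$ bits in $N$ symbols, where $g\ge0$ is increasing. The service $s(i)$ equals $g(p_c(i))$ if this number is at most $N\log_2\big(1+|h(i)|^2p_c(i)/(N\sigma_w^2)\big)$, and is zero otherwise. Here $\sigma_w^2$ is the noise variance, and the fading coefficients $h(i)$ are i.i.d.\ and independent of the energy processes. Fix $\theta>0$ and let
\[
\psi(x)\triangleq\E\big[e^{-\theta s(i)}\,\big|\,p_c(i)=x\big]\in\big[e^{-\theta g(x)},1\big].
\]
With $S(t)\triangleq\sum_{i=1}^t s(i)$ and $G_t\triangleq\E[e^{-\theta S(t)}]$, the effective capacity in bits per channel use is
\begin{equation}\label{eq:ec}
C_E(\theta)\triangleq-\frac{1}{N\theta}\lim_{t\to\infty}\frac1t\ln G_t .
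\end{equation}

\section{Energy Storage Characterization}\label{sec:storage}
Let $w(i)$ count the frames since the last outage, so that $w(i)=0$ in an outage frame. Let $\xi_j$ be distributed as $\xi(i)$ given $w(i-1)=j-1$, and let $p$ be an independent variable distributed as the demand. The parameters in \cite[Theorem 1]{ag} are
\begin{align}
q_j&=\Pr\{\xi_j\ge p\},\qquad q_j\phi_j=\E[\psi(p);\,\xi_j\ge p]\qquad(j\ge1),\label{eq:phij}\\
\phi_0&=\frac1{\pi_0}\sum_{m=0}^\infty\pi_m\,\E[\psi(\xi_{m+1});\,\xi_{m+1}<p],\label{eq:phi0}
\end{align}
where $\pi_m=\pi_0q_1\cdots q_m$ are the steady-state probabilities. Our $\phi_j$ is the quantity $\phi_j(-\theta)$ of \cite{ag}, with the integrals written as expectations. The first identity in \eqref{eq:phij} is the second at $\theta=0$.

As in \cite{ag}, the steady-state distribution is taken to exist, and $q_1=\Pr\{u(1)\ge p(1)\}<1$ by stability. Each $\phi_j$ is an average of values of $\psi$, so it lies in $(0,1]$. If some $q_j$ is zero, the states from $j$ on are never reached, and we put $\xi_k=\xi_j$, $q_k=0$ and $\phi_k=1$ for all $k\ge j$.

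The proof in \cite[Appendix C]{ag} works with the following model.

\begin{definition}\label{def:mm}
The service is \emph{Markov-modulated} if both of the following hold. First, $w$ is a Markov chain that moves from $j-1$ to $j$ with probability $q_j$, and to $0$ otherwise. Second, given the path of $w$, the services $s(i)\ge0$ are independent and $\E[e^{-\theta s(i)}\mid w]=\phi_{w(i)}$.
\end{definition}

Apart from $q_1<1$ and the existence of the steady-state distribution, we impose nothing on the distributions of $p$ and the $\xi_j$. An initially empty battery, which is the convention under which \cite{ag} computes $q_j$, corresponds to $w(0)=0$. Throughout, $T\triangleq\min\{i\ge1:w(i)=0\}$ is the time of the first outage.

\section{Transmission Throughput}\label{sec:throughput}

\subsection{Effective Capacity}
Set $b_0\triangleq1$ and, for $n\ge1$,
\[
b_n\triangleq\prod_{j=1}^nq_j\phi_j,\qquad a_n\triangleq\phi_0(1-q_n)b_{n-1}.
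\]
The polynomials of \cite{ag} and their normalized limit are
\[
z_\alpha(\chi)\triangleq\chi^\alpha-\sum_{n=1}^\alpha a_n\chi^{\alpha-n},\qquad
\lim_{\alpha\to\infty}\frac{z_\alpha(\chi)}{\chi^\alpha}=1-A(\chi),\qquad
A(\chi)\triangleq\sum_{n=1}^\infty a_n\chi^{-n}\in(0,\infty].
\]

\begin{theo}\label{th:main}
Let $\theta>0$, and let the service be Markov-modulated with $w(0)=0$. Each $z_\alpha$, $\alpha\ge1$, has a unique positive root $\chi_\alpha$. These roots are nondecreasing in $\alpha$ and converge to
\begin{equation}\label{eq:chi}
\chi^\star=\min\{\chi>0:A(\chi)\le1\}\in(0,1],
\end{equation}
which is the unique positive root of $1-A(\chi)$ whenever that function has one. The limit in \eqref{eq:ec} exists, and
\begin{equation}\label{eq:main}
C_E(\theta)=-\frac1{N\theta}\ln\chi^\star .
\end{equation}
In particular, $-\frac1{N\theta}\ln\chi_\alpha$ is an upper bound on $C_E(\theta)$ that converges to it as $\alpha\to\infty$.
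\end{theo}

\emph{Proof}: See Appendix~\ref{app:main}.

\begin{rem}\label{rem:root}
In \cite{ag}, $\chi^\star$ is described as the unique positive root of $\lim_\alpha z_\alpha(\chi)$. Since $\sum_na_n\le1$, this limit is zero for every $\chi\in(0,1)$ by dominated convergence. Division by $\chi^\alpha$, which leaves each $\chi_\alpha$ unchanged, is therefore needed.

Even then a root need not exist. For a constant demand $p$,
\[
A(\chi)=\frac{\phi_0}{\psi(p)}\,\E\Big[\Big(\frac{\psi(p)}{\chi}\Big)^T\Big].
\]
If $\phi_0\ge\psi(p)$, that is, if outage frames give no better service than the others, then $A$ takes the value $1$ on $[\psi(p),1]$ by continuity. Suppose instead that $\phi_0<\psi(p)$. This happens in a non-fading channel when $g$ equals the channel capacity below $p$ and exceeds it at $p$. Let the arrivals be i.i.d.\ Weibull with shape parameter less than one. Then $\Pr\{T>n\}\ge\Pr\{u(1)\ge np\}$ decays subexponentially. Hence $A=\infty$ below $\psi(p)$, while $A<1$ from $\psi(p)$ on. Formula \eqref{eq:chi} covers both situations.
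\end{rem}

\begin{prop}\label{pr:steady}
Let the service be Markov-modulated, and let $\psi$ be nonincreasing on the set of values of the demand. Then \eqref{eq:main} also holds when $w(0)$ has the steady-state distribution.
\end{prop}

\emph{Proof}: See Appendix~\ref{app:steady}.

The condition on $\psi$ is automatic for a constant demand. It also holds whenever the probability of correct decoding is nondecreasing in the consumed energy.

\subsection{Service Generated by the Battery Recursion}
Under \eqref{eq:battery}, the energy spent in an outage frame depends on what happened since the previous outage. Definition~\ref{def:mm} averages this dependence away, and Section~\ref{ex:battery} shows that doing so can change the effective capacity. The argument for Theorem~\ref{th:main} still applies once the coefficients are corrected. Let
\[
\tilde a_n\triangleq\E[e^{-\theta S(n)};\,T=n],\qquad \tilde b_n\triangleq\E[e^{-\theta S(n)};\,T>n],\qquad \beta\triangleq\sup_{n\ge1}\tilde b_n^{1/n},
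\]
and define $\tilde\chi$ by \eqref{eq:chi} with $\tilde a_n$ in place of $a_n$.

\begin{prop}\label{pr:exact}
Let the service be generated as in Section~\ref{sec:model}, where $u(i)$ and $p(i)$ are independent i.i.d.\ sequences and $e(0)=0$. Then
\[
C_E(\theta)=-\frac1{N\theta}\ln\max\{\tilde\chi,\beta\}.
\]
If the demand is a constant $p$, then $\beta\le\tilde\chi$ and $\tilde a_n=b_{n-1}\E[\psi(\xi_n);\,\xi_n<p]$.
\end{prop}

\emph{Proof}: See Appendix~\ref{app:exact}.

A maximum of the same form appears as an upper bound in \cite[Proposition 3.1]{zam22}.

\section{Numerical Examples}\label{sec:examples}

\subsection{The Role of Markov Modulation}\label{ex:battery}
Let $p=2$ and $h(i)=1$, and let $u(i)$ be i.i.d.\ uniform on $[0,0.01]\cup[3,3.01]$, so that $\E[u(i)]<2$. Take $g(x)=cx$ with $c=\frac N2\log_2\big(1+\frac{2}{N\sigma_w^2}\big)$. By concavity of the logarithm, every frame is decoded. With $\theta=(\ln10)/c$ we get $\psi(x)=10^{-x}$ on $[0,2]$.

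Here $q_1=q_2=\frac12$, and $\phi_j=\frac1{100}$ for $j\ge1$. In the average \eqref{eq:phi0}, the term $m=1$ has weight $q_1(1-q_2)=\frac14$, and $\xi_2\ge1$. Thus $\phi_0\le\frac34+\frac1{40}=\frac{31}{40}$, and
\[
A\big(\tfrac25\big)=\tfrac52\,\phi_0\,\E\big[40^{-(T-1)}\big]\le\tfrac52\cdot\tfrac{31}{40}\cdot\big(\tfrac12+\tfrac1{80}\big)=\tfrac{1271}{1280}<1 .
\]
So $\chi^\star\le0.4$. Now run \eqref{eq:battery} from an empty battery. With probability $2^{-t}$, the first $t$ arrivals are all at most $0.01$, and therefore
\[
G_t\ge\big(\tfrac12\cdot10^{-0.01}\big)^t\ge0.48^t .
\]
Hence \eqref{eq:main} strictly overestimates the effective capacity of this link. Starting the battery in its steady state changes the last bound only by the positive factor $\Pr\{e(0)=0\}$.

\subsection{The Role of the Initial State}
This example lies within Definition~\ref{def:mm}; we prescribe the $\xi_j$ directly and do not derive them from an arrival process. Let $p$ be uniform on $\{1,3\}$, with $\psi(1)=10^{-3}$ and $\psi(3)=1$. Put $\xi_j=1$ if $4^k\le j<2\cdot4^k$ for some integer $k\ge0$, and $\xi_j=3$ otherwise. Indices of the first kind have $q_j=\frac12$ and $\phi_j=10^{-3}$. The others have $q_j=1$ and $\phi_j\ge\frac12$. Also, $\phi_0=10^{-3}$.

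At least a third of the indices $1,\dots,n$ are of the first kind. Hence the steady state exists, $a_n\le10^{-n}$, and $\chi^\star\le\frac15$. However, for $t=2\cdot4^k$, the initial state $t-1$ alone contributes at least $\pi_{t-1}2^{-t}\ge\pi_04^{-t}$ to the steady-state value of $G_t$. So the condition on $\psi$ cannot simply be deleted from Proposition~\ref{pr:steady}.

\section{Conclusion}\label{sec:conclusion}
For Markov-modulated service and an initially empty battery, the effective capacity formula of \cite{ag} follows by conditioning on the first outage. The truncated roots bound the moment generating function from below, and their limit bounds it from above. One argument thus gives the existence of the effective capacity, its value and the convergence of the truncations. With corrected coefficients, the same argument handles the battery recursion with i.i.d.\ inputs and an empty start.

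\appendix

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
By Definition~\ref{def:mm}, $a_n=\E[e^{-\theta S(n)};T=n]$ and $b_n=\E[e^{-\theta S(n)};T>n]$. In particular, $\sum_na_n\le1$. The process starts afresh at time $T$, so
\begin{equation}\label{eq:renewal}
G_t=b_t+\sum_{n=1}^ta_nG_{t-n},\qquad G_0=1 .
\end{equation}

\emph{Step 1: the roots.} For $\chi>0$, the equation $z_\alpha(\chi)=0$ reads $\sum_{n\le\alpha}a_n\chi^{-n}=1$. Since $a_1>0$, this sum decreases continuously and strictly from $\infty$ to $0$, so there is exactly one root $\chi_\alpha$. The sum is nondecreasing in $\alpha$ and is at most $1$ at $\chi=1$. Hence $\chi_\alpha$ is nondecreasing, with a limit $\chi^\star\le1$. Now $A(\chi)\le1$ holds exactly when $\chi\ge\chi_\alpha$ for all $\alpha$, which proves \eqref{eq:chi}. For $\chi>\chi^\star$ we have $A(\chi)<A(\chi^\star)\le1$, so only $\chi^\star$ can be a root of $1-A$.

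\emph{Step 2: the lower bound.} Fix $\alpha$. Every $G_t$ is positive, so there is a $c_\alpha>0$ with $G_t\ge c_\alpha\chi_\alpha^t$ for $0\le t<\alpha$. The inequality extends to all $t\ge\alpha$ by induction, because \eqref{eq:renewal} gives
\[
G_t\ge\sum_{n=1}^\alpha a_nc_\alpha\chi_\alpha^{t-n}=c_\alpha\chi_\alpha^t .
\]
As $\alpha$ is arbitrary, $\liminf_tG_t^{1/t}\ge\chi^\star$.

\emph{Step 3: the unfinished cycle.} Write $\chi=\chi^\star$ and $y_n=b_n\chi^{-n}$. We claim that
\begin{equation}\label{eq:tail}
y_n\le1/\phi_0\qquad\text{for all }n\ge0 .
\end{equation}
Let $\bar\psi\triangleq\E[\psi(p)]$. By \eqref{eq:phij}, $\bar\psi-q_j\phi_j=\E[\psi(p);\xi_j<p]$, and so
\begin{equation}\label{eq:sandwich}
q_j\phi_j\le\bar\psi\le q_j\phi_j+(1-q_j).
\end{equation}
If $\chi\ge\bar\psi$, the left inequality gives $y_n\le1$, which proves the claim. If $\chi<\bar\psi$, the right inequality gives $\chi\le q_j\phi_j+(1-q_j)$. Multiplying by $y_{j-1}/\chi$, we obtain
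\begin{equation}\label{eq:telescope}
y_{j-1}-y_j\le\frac{(1-q_j)y_{j-1}}{\chi},\qquad\text{where}\qquad
\sum_{j=1}^\infty\frac{(1-q_j)y_{j-1}}{\chi}=\frac{A(\chi)}{\phi_0}\le\frac1{\phi_0}.
\end{equation}
Summing over $n<j\le k$ yields $y_n\le y_k+1/\phi_0$. Finally, $q_1\cdots q_m=\pi_m/\pi_0\to0$, which forces $\sum_j(1-q_j)=\infty$. The series in \eqref{eq:telescope} converges nonetheless, so $\liminf_ky_k=0$, and \eqref{eq:tail} follows.

\emph{Step 4: the upper bound.} Divide \eqref{eq:renewal} by $\chi^t$ and use \eqref{eq:tail} and $A(\chi)\le1$. For $t\ge1$,
\[
G_t\chi^{-t}\le\frac1{\phi_0}+\max_{0\le k<t}G_k\chi^{-k}.
\]
By induction, $G_t\le(t+1)\chi^t/\phi_0$. Together with Step 2, this gives $G_t^{1/t}\to\chi^\star$, which is \eqref{eq:main}. The statement on upper bounds follows from $\chi_\alpha\uparrow\chi^\star$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{pr:steady}}\label{app:steady}
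Keep $G_t$, $\chi$ and $\bar\psi$ as in Appendix~\ref{app:main}. Write $\E_\pi$ for the expectation under a steady-state start, and let
\[
D_t\triangleq\E_\pi[e^{-\theta S(t)};T>t]=\sum_{m=0}^\infty\pi_m\prod_{j=m+1}^{m+t}q_j\phi_j .
\]
Conditioning on $w(0)$ for the lower bound and on $T$ for the upper bound gives
\[
\pi_0G_t\le\E_\pi[e^{-\theta S(t)}]\le D_t+\sum_{n=1}^tD_{n-1}G_{t-n}.
\]
By Steps 2 and 4, it suffices to show that $D_t=O(\chi^t)$. If $\chi\ge\bar\psi$, this follows from \eqref{eq:sandwich}.

Let $\chi<\bar\psi$, and let $p'$ be a further independent copy of $p$. By monotonicity,
\[
\big(\psi(p)-\psi(p')\big)\big(\mathbf 1[p\le\xi_j]-\mathbf 1[p'\le\xi_j]\big)\ge0 .
\]
Taking expectations, as in Chebyshev's association inequality, gives $q_j\phi_j\ge\bar\psi q_j$. Hence $\pi_m\le q_1\cdots q_m\le b_m\bar\psi^{-m}$, and \eqref{eq:tail} yields
\[
D_t\le\sum_{m=0}^\infty\bar\psi^{-m}b_{m+t}\le\frac{\chi^t}{\phi_0(1-\chi/\bar\psi)} .
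\]
This is the required bound. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{pr:exact}}\label{app:exact}
An outage empties the battery, and the inputs are i.i.d. Therefore \eqref{eq:renewal} holds with $\tilde a_n$ and $\tilde b_n$. Since $\tilde a_1>0$ and $\sum_n\tilde a_n\le1$, Steps 1 and 2 give $\liminf_tG_t^{1/t}\ge\tilde\chi$.

The event $T>n$ says that the first $n$ partial sums of $u(i)-p(i)$ are nonnegative, and $\tilde b_n=\E[\prod_{i\le n}\psi(p(i));T>n]$. Imposing this condition separately on two consecutive blocks of frames gives $\tilde b_{m+n}\ge\tilde b_m\tilde b_n$. If $\tilde b_1=0$, then $\tilde b_n=0$ for all $n\ge1$. Otherwise $\tilde b_{kn+r}\ge\tilde b_n^k\tilde b_1^r>0$ for $0\le r<n$, as in Fekete's lemma. In both cases $\tilde b_t^{1/t}\to\beta$. Since $G_t\ge\tilde b_t$, we get $\liminf_tG_t^{1/t}\ge\beta$.

For $\chi=\max\{\tilde\chi,\beta\}$ we have $\tilde b_t\le\chi^t$ and $\sum_n\tilde a_n\chi^{-n}\le1$. The induction of Step 4 then gives $G_t\le(t+1)\chi^t$, which proves the formula.

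Now let the demand be constant. Every frame before $T$ consumes exactly $p$, and $\Pr\{T>n\}=q_1\cdots q_n$, which tends to zero by the law of large numbers. Hence $\tilde b_n=b_n$ and
\[
\tilde a_n=b_{n-1}\E[\psi(\xi_n);\xi_n<p]\ge e^{-\theta g(p)}(1-q_n)b_{n-1}.
\]
At $\chi=\tilde\chi$, the series in \eqref{eq:telescope} is therefore at most $e^{\theta g(p)}$, and Step 3 gives $b_n\le e^{\theta g(p)}\tilde\chi^n$. Taking $n$th roots and letting $n\to\infty$ yields $\beta\le\tilde\chi$. \hfill$\blacksquare$

\end{document}
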